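# Estimation of conditional tails under Hölder continuity in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of the conditional tail-index studied by Goegebeur, Guillou and Stupfler converges under conditions which are uniform in the covariate. We ask what happens when the Hölder and second-order conditions hold only in $L^p$. The covariate has a density bounded above and below on a cube, the local Pareto exponents lie in a fixed interval, and the loss is the integrated absolute error. We find two explicit critical values $p_1<p_2$. Up to logarithms, the kernel estimator with its best nonrandom tuning keeps the classical rate if and only if $p\ge p_2$, while some estimator keeps it if and only if $p\ge p_1$. Such an estimator is obtained by thinning the sample at successive thresholds. Below $p_1$ it is still minimax up to logarithms under an explicit inequality between the parameters, which always holds for first-order smoothness in dimension at most three.

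**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62C20.

**Keywords:** Tail-index, kernel estimation, Sobolev class, minimax rate, phase transition.

## 1 Introduction

A random variable $Y$ is heavy-tailed when its survival function has the form $y^{-1/\gamma}L(y)$, with $\gamma>0$ and $L$ slowly varying. Extrapolation beyond the data rests on the tail-index $\gamma$, which is classically estimated by averaging log-excesses over a high threshold (Hill [11]). The best possible rates in this problem were found by Hall and Welsh [10]; see also Drees [6].

When $Y$ comes with a random covariate $X$, the tail-index is a function $\gamma(x)$, to be estimated from the observations near $x$. Local estimators were proposed by Daouia *et al.* [3], Gardes and Stupfler [7] and Goegebeur *et al.* [8]. For the last of these, Goegebeur *et al.* [9] obtained a rate of uniform strong consistency. Later work covers dependent data (Daouia *et al.* [4], Bladt *et al.* [1]) and single-index models (Yoshida [17]). A recurring requirement is that the probability of exceeding the threshold $\omega$ be nearly constant throughout a window of radius $h$. In [9] and [1], this follows from uniform Hölder conditions of some order $\eta$, together with $h^\eta\log\omega\to0$.

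In this paper we ask what remains of the rate of [9] when the conditions on the model hold only on average over $x$. This allows for functions in Sobolev classes and for functions of bounded variation. In mean regression the change would be harmless, because the integrated bias of a kernel average involves only an integrated modulus of continuity. The known weakness of linear smoothers on such classes (Donoho and Johnstone [5]) arises when the loss has a larger integrability index than the smoothness condition, which is not the case here.

Tails behave differently. Exceedances gather where the tail is heaviest (see Yang [16, Theorem 5.1]), so a speck of negligible volume can supply most of the exceedances in a window. We compute the resulting loss for the estimator of [8, 9]. We then show that part of it can be recovered by using the observations *below* the threshold to remove specks. Finally, we determine exactly when some polynomial loss is unavoidable. We are not aware of earlier results on these questions. The lower bounds use the moment matching method of Lepski *et al.* [12], applied on small cells of a random design as in Shen *et al.* [13].

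Section 2 contains the results and Section 3 their proofs. Four lemmas are collected in the Appendix.

## 2 Main results

Let $S=[0,1]^d$, let $\|\cdot\|$ be the maximum norm on $\mathbb R^d$, and let $B(x,h)$ denote its balls. Fix $\eta\in(0,1]$ and $p\in[1,\infty)$. For a function $\phi$ on $S$, put
$$[\phi]:=\sup_{v\ne0}\|v\|^{-\eta}\Big(\int_{S\cap(S-v)}|\phi(x+v)-\phi(x)|^p\,dx\Big)^{1/p}.$$
For $\eta=1$ this seminorm describes the Sobolev space $W^{1,p}$ if $p>1$, and the functions of bounded variation if $p=1$.

Fix also positive constants $M$, $\beta$, $a_-<a_+$, $\underline c\le1$ and $\underline f\le1\le\bar f$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair whose law belongs to the class $\mathcal P$ defined by the following conditions.

$(SP)$ $X$ has a density $f$ on $S$ with $\underline f\le f\le\bar f$. For $x\in S$ and $y\ge1$, the conditional survival function of $Y$ is
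$$\bar F(y|x)=c_L(x)\,y^{-1/\gamma(x)}\exp\Big(\int_1^y\frac{\alpha(v|x)}{v}\,dv\Big),$$
where $\underline c\le c_L\le1$, all functions are measurable, and $\alpha(\cdot|x)$ is right-continuous and tends to $0$ at infinity.

$(A_1)$ The local Pareto exponent $1/\gamma(x)-\alpha(y|x)$ lies in $[a_-,a_+]$ for all $x\in S$ and $y\ge1$.

$(A_2)$ $[\gamma]\le M$, $[\log c_L]\le M$ and $[\alpha(y|\cdot)]\le M$ for all $y\ge1$.

$(A_3)$ With $\bar\alpha(y|x):=\sup_{t\ge y}|\alpha(t|x)|$, one has $\|\bar\alpha(y|\cdot)\|_{L^p(S)}\le My^{-\beta}$ for all $y\ge1$.

In particular $\gamma$ takes its values in $[\gamma_-,\gamma_+]:=[1/a_+,1/a_-]$. The risk of an estimator $\check\gamma_n$ is
$$\mathcal R(\check\gamma_n):=\sup_{\mathcal P}\ \mathbb E\int_S|\check\gamma_n(x)-\gamma(x)|\,dx .$$
Throughout, $n$ is large enough, $\ell:=\log n$, and $c,C$ are positive constants depending only on the fixed parameters and on the kernel below. We set
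$$\Delta:=a_+-a_-,\qquad \sigma:=\frac{\eta p}{d},\qquad \kappa:=\frac{\beta+\Delta}{p\beta},$$
$$D_0:=2+\frac{a_+}\beta+\frac d\eta,\qquad D_1:=\kappa\frac d\eta,\qquad D_2:=2+\frac{a_-}\beta+\kappa\frac d\eta,\qquad D_3:=2+\kappa\frac{a_+}\beta+\frac d\eta .$$
Under the uniform versions of $(A_2)$ and $(A_3)$, with $f$ also Hölder of order $\eta$, Theorem 2 of [9] leads to the rate $n^{-1/D_0}$ up to logarithms. This combines the rates of Hall and Welsh [10] and Stone [14], and we call it the classical rate.

The estimator of [8, 9], with bandwidth $h$ and thresholds $\omega_x$, is
$$\hat\gamma_n(x):=\frac{\sum_{i=1}^nK((x-X_i)/h)\,\log(Y_i/\omega_x)\,\mathbb 1_{\{Y_i>\omega_x\}}}{\sum_{i=1}^nK((x-X_i)/h)\,\mathbb 1_{\{Y_i>\omega_x\}}}.\tag{1}$$
This ratio, and the ratio (2) below, are projected on $[\gamma_-,\gamma_+]$, and set equal to $\gamma_+$ when the denominator vanishes. We assume:

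$(K)$ $K$ is a bounded probability density supported in $B(0,1)$, and is bounded away from $0$ on $B(0,\delta)$ for some $\delta\in(0,1]$.

A pair $(h,\omega)$ is called *admissible* if $h=2^{-j_0}$ and $\omega=e^m$ for integers $j_0,m\ge0$, and $nh^d\omega^{-a_+}\ge1$. The three usual error terms are gathered in
$$\varepsilon_n(h,\omega):=h^\eta+\omega^{-\beta}+(nh^d\omega^{-a_+})^{-1/2}.$$
Our first result shows that the estimator (1) has a fourth one.

**Theorem 1.** *Assume that $(K)$ holds.*

*(i) If $(h,\omega)$ is admissible and $\omega_x\equiv\omega$, then*
$$\mathcal R(\hat\gamma_n)\le C\big\{\varepsilon_n(h,\omega)+\ell^{2p+1}h^{\eta p}\omega^{\Delta(1-\sigma)_+}\big\}.$$

*(ii) With the infimum taken over all nonrandom $h\in(0,1]$ and all nonrandom measurable thresholds $x\mapsto\omega_x\ge1$,*
$$c\,n^{-1/(D_0\vee D_2)}\le\inf\mathcal R(\hat\gamma_n)\le C\ell^{2p+1}n^{-1/(D_0\vee D_2)}.$$

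When $\sigma<1$, the new term is sharp up to the logarithm, even for exact conditional Pareto laws (Proposition 2 below). The condition $h^\eta\log\omega\to0$ must therefore be replaced by one which is polynomial in $\omega$.

We next define a better estimator. Let $(h,\omega)$ be admissible and $J:=\lceil\ell^2\rceil$. The dyadic cubes of side $h$ are called *windows*. In a window $W$, start from $I_0:=\{i:X_i\in W,\ Y_i>1\}$ and, for $k=0,\dots,m-1$, proceed as follows.

1. Let $\Pi_k$ be the coarsest partition of $W$ into at least $|I_k|$ equal dyadic cubes.
2. Delete from $I_k$ every index whose covariate lies in a cube of $\Pi_k$ containing more than $J$ of the points $X_i$, $i\in I_k$. Call the remaining set $I_k^*$.
3. Put $I_{k+1}:=\{i\in I_k^*:Y_i>e^{k+1}\}$.

The thinned estimator is
$$\tilde\gamma_n(x):=\frac1{|I_m|}\sum_{i\in I_m}\log(Y_i/\omega),\qquad x\in W.\tag{2}$$
A speck shows up as a crowded cube at some intermediate threshold, and is removed there. The selection does not use the sizes of the excesses over $\omega$, so their conditional law is unchanged.

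**Theorem 2.** *If $(h,\omega)$ is admissible, then*
$$\mathcal R(\tilde\gamma_n)\le C\big\{\varepsilon_n(h,\omega)+\ell^{2p+5}\big(h^{\eta p}+n^{-\sigma}\omega^\Delta\big)\big\}.$$
*For a suitable admissible pair, $\mathcal R(\tilde\gamma_n)\le C\ell^{2p+5}n^{-1/(D_0\vee D_1)}$. The logarithm can be omitted if $p>1$ and $D_1<D_0$.*

The term $n^{-\sigma}\omega^\Delta$ comes from specks holding about one observation each. They may fill a volume $n^{-\sigma}$, and they are over-represented among the exceedances by a factor of up to $\omega^\Delta$. Such specks affect every estimator.

**Theorem 3.** *Every estimator satisfies $\mathcal R(\check\gamma_n)\ge c\,n^{-1/D_0}$. If $D_1>D_0$, then $D_3>D_0$ and every estimator satisfies*
$$\mathcal R(\check\gamma_n)\ge\ell^{-C}n^{-1/(D_1\wedge D_3)}.$$

These results are summarised by the two critical values
$$p_1:=\frac{d(\beta+\Delta)}{d\beta+\eta(2\beta+a_+)}\ <\ p_2:=\frac{d(\beta+\Delta)}{d\beta+\eta\Delta}.$$

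**Corollary 1.** *Assume that $(K)$ holds. Up to logarithmic factors:*

- *the estimator (1), with nonrandom tuning, can attain the classical rate on $\mathcal P$ if and only if $p\ge p_2$, and for $p<p_2$ it is slower than (2) by a power of $n$;*
- *some estimator attains the classical rate on $\mathcal P$ if and only if $p\ge p_1$, and (2) then does;*
- *if $p<p_1$ and $D_1\le D_3$, the minimax rate is $n^{-1/D_1}$, and (2) attains it.*

*The inequality $D_1\le D_3$ holds whenever $d/\eta\le1+a_+/\beta+2\beta/a_+$, and in particular whenever $d/\eta\le1+2\sqrt2$.*

The minimax exponent is thus known for all values of $p$, $\beta$ and $a_\pm$ when $\eta=1$ and $d\le3$. For example, take $d=3$, $\eta=\beta=1$ and $[a_-,a_+]=[1,4]$. Then $p_1=4/3$, $p_2=2$ and the classical rate is $n^{-1/9}$. For $p=1$ the minimax rate is $n^{-1/12}$, while the best rate of (1) is $n^{-1/15}$.

In the remaining case, where $p<p_1$ and $D_1>D_3$, we do not determine the minimax rate. Up to logarithms it lies between $n^{-1/D_3}$ and $n^{-1/D_1}$.

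One may wonder whether these effects are caused by the averaging in $(A_3)$ alone. Let $\mathcal P^u$ be the subclass of $\mathcal P$ on which $\bar\alpha(y|x)\le My^{-\beta}$ for every $x$. Theorem 1 holds on $\mathcal P^u$ as well, because all laws used for its lower bound belong to that subclass. An unavoidable loss can also persist there.

**Theorem 4.** *Assume that $\eta p\le1$ and $\beta<\Delta$, and let $\varepsilon>0$. For $n$ large enough, the maximal risk of every estimator over $\mathcal P^u$ is at least $n^{-\sigma\beta/\Delta-\varepsilon}$.*

This is slower than the classical rate when $\Delta/(\sigma\beta)>D_0$ and $\varepsilon$ is small. In the example above, with $p=1$ and $\beta$ changed to $1/2$, these two numbers are $18$ and $13$.

## 3 Proofs of the main results

Write $Z_i:=\log(Y_i\vee1)$. Given $X_i=x$, this variable has hazard rate $1/\gamma(x)-\alpha(e^u|x)\in[a_-,a_+]$ at $u>0$. Lebesgue measure and cardinality are both denoted by $|\cdot|$.

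Fix a law in $\mathcal P$ and an admissible pair. Lemma 1 provides a nonrandom set $A$, which is the union of a set $A_0$ and of certain *flagged* dyadic cubes. It also provides numbers $s_k=s_k(W)$ such that $\bar F(e^k|\cdot)$ is within a factor $e$ of $s_k$ on $W\setminus A$. An index $i$ is called *clean* if $X_i\notin A$, and *dirty* otherwise.

For a window $W$, let $B_k$ be the number of dirty indices in $I_k$, and put
$$\nu_k:=n|W|s_k,\qquad \chi_W:=\frac J{|W|}\Big\{\omega^\Delta|A_0\cap W|+\sum_{Q\subset W\text{ flagged}}|Q|\big(1+\omega^\Delta(n|Q|)^{-\Delta/a_+}\big)\Big\}.$$
Note that $\nu_m\ge\underline c\,nh^d\omega^{-a_+}\ge\underline c$. Let $\mathcal F_k$ be generated by the $X_i$ and the indicators $\mathbb 1_{\{Z_i>l\}}$, $l=0,\dots,k$. The sets $I_k$ and $I_k^*$ are $\mathcal F_k$-measurable.

The main step towards Theorem 2 is to show that thinning keeps enough observations, and few dirty ones.

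**Proposition 1.** *For each window $W$ there is an event $\mathcal G\in\mathcal F_m$, on which $|I_m|\ge c\nu_m$, such that*
$$\mathbb P(\mathcal G^c)\le C(\nu_m^{-1}+\ell^2\chi_W)\qquad\text{and}\qquad\mathbb E(B_m\mathbb 1_{\mathcal G})\le C\nu_m\chi_W .$$

**Proof of Proposition 1.** If $|A\cap W|>|W|/2$, then $\chi_W\ge1/2$ and we take $\mathcal G=\emptyset$. Assume the contrary, and set $c_1:=\underline f/(8e)$ and $C_1:=2e\bar f+1$.

For $0\le k\le m$, let $\mathcal G_k\in\mathcal F_k$ be the event that, for every $l\le k$:

- $c_1\nu_l\le|I_l|\le C_1\nu_l$;
- no cube of $\Pi_l$ holds more than $J/2$ clean indices of $I_l$.

Let $\mathcal G_{-1}$ be the sure event, and take $\mathcal G:=\mathcal G_m$.

We first prove that
$$\mathbb E(B_k\mathbb 1_{\mathcal G_{k-1}})\le C\nu_k\chi_W,\qquad 0\le k\le m.\tag{3}$$
By Lemma 1(i), the expected number of indices with $Z_i>k$ and $X_i$ in a given set $E\subset W$ is at most $Cn|E|s_ke^{\Delta k}$. This gives the required bound for the contribution of $A_0$. It also does so for a flagged cube $Q$ if $k=0$, or if $n|Q|s_0<1$, since $n|Q|<1/\underline c$ in the latter case.

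Otherwise, let $l$ be the largest integer in $[0,k-1]$ with $n|Q|s_l\ge1$. On $\mathcal G_l$, the partition $\Pi_l$ has at most $2^dC_1\nu_l$ cubes, so $Q$ is covered by at most $2^dC_1n|Q|s_l$ of them. Hence $Q$ holds at most $CJn|Q|s_l$ indices of $I_l^*$. Given $\mathcal F_l$, each of these satisfies $Z_i>k$ with probability at most $e^{-a_-(k-l)}$. As $\mathcal G_{k-1}\subset\mathcal G_l$, the contribution of $Q$ to the left side of (3) is at most
$$CJn|Q|s_le^{-a_-(k-l)}\le CJn|Q|s_ke^{\Delta(k-l)}.$$
If $l=k-1$, the last factor is a constant. If $l<k-1$, then $1>n|Q|s_{l+1}\ge\underline c\,n|Q|e^{-a_+(l+1)}$, so that $e^{\Delta(k-l)}\le C\omega^\Delta(n|Q|)^{-\Delta/a_+}$. Summing over $Q$ proves (3), and with it the second inequality of the proposition.

We now control the clean indices lost along the way. Let $N_k$ count the clean indices with $X_i\in W$ and $Z_i>k$, and let $N_k'$ count those among them which are not in $I_k$. Then
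$$|I_k|=N_k-N_k'+B_k .$$
On $\mathcal G_l$, a cube emptied at step $l$ holds more dirty indices than clean ones, so at most $B_l$ clean indices are deleted at that step. Given $\mathcal F_l$, each of them satisfies $Z_i>k$ with probability at most $e^2s_k/s_l$. By (3),
$$\mathbb E(N_k'\mathbb 1_{\mathcal G_{k-1}})\le\sum_{l<k}e^2\frac{s_k}{s_l}\,\mathbb E(B_l\mathbb 1_{\mathcal G_l})\le Ck\nu_k\chi_W.\tag{4}$$

Let $\Pi_k^\circ$ be the coarsest partition of $W$ into at least $c_1\nu_k$ equal dyadic cubes. It is nonrandom, and $\Pi_k$ refines it when $|I_k|\ge c_1\nu_k$. On $\mathcal G_{k-1}\setminus\mathcal G_k$, one of the following three events therefore occurs.

- $N_k\notin[2c_1\nu_k,(C_1-1)\nu_k]$. The variable $N_k$ is binomial with mean in $[4c_1\nu_k,(C_1-1)\nu_k/2]$. By Chebyshev's inequality this event has probability at most $C/\nu_k$.
- $N_k'+B_k>c_1\nu_k$. By (3), (4) and Markov's inequality, its intersection with $\mathcal G_{k-1}$ has probability at most $C(k+1)\chi_W$.
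- Some cube of $\Pi_k^\circ$ holds more than $J/2$ clean indices with $Z_i>k$. There are at most $2^dn$ cubes, and each count is binomial with mean at most $e\bar f/c_1$. This event has probability at most $Cne^{-J/2}$.

It remains to sum over $k\le m\le C\ell$. Since $\nu_k\ge e^{a_-(m-k)}\nu_m$, one has $\sum_k1/\nu_k\le C/\nu_m$. Moreover $(m+1)ne^{-J/2}\le1/n\le1/\nu_m$. The result follows. ∎

The second proposition quantifies the effect of specks on the estimator (1). We begin with a general inequality. Fix $x$, let $N(x)$ be the number of indices with $X_i\in B(x,h)$ and $Y_i>\omega_x$, and let $w_i$ be the normalised weights in (1). With $g$ as in Lemma 2 for the threshold $\omega_x$, put
$$\vartheta(x):=\sum_iw_i\,(g(X_i)-\gamma_-)\in[0,\gamma_+-\gamma_-].$$
If the denominator of (1) vanishes, put $\vartheta(x):=\gamma_+-\gamma_-$. Lemma 2(iii) gives
$$\gamma(x)=\gamma_-\quad\Longrightarrow\quad\mathbb E|\hat\gamma_n(x)-\gamma(x)|\ge c\,\mathbb E\big\{\vartheta(x)+(1+N(x))^{-1/2}\big\}.\tag{5}$$
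In all the laws constructed from now on, $X$ is uniform and $c_L\equiv1$.

**Proposition 2.** *Assume $(K)$, $\sigma<1$ and $h\le1$. If $\omega_0$ is larger than a suitable constant and the set $E:=\{x:\omega_x\ge\omega_0\}$ has measure at least $1/2$, then*
$$\mathcal R(\hat\gamma_n)\ge c\min\big(1,\,h^{\eta p}\omega_0^{\Delta(1-\sigma)}\big).$$

**Proof of Proposition 2.** Tile $S$ by dyadic cubes of side $h'\in(\delta h/2,\delta h]$. Put $v:=h'^d\omega_0^{-\Delta}\le h'^d/4$ and $q:=\lfloor c_2v^{\sigma-1}\rfloor\wedge h'^{-d}$, where $c_2$ is a small constant. Select the $q$ tiles in which $E$ has the largest measure, and place in each a cube of volume $v$, called a speck.

Take $\alpha\equiv0$. Let $\gamma$ be a $Cv^{-1/d}$-Lipschitz function with values in $[\gamma_-,\gamma_+]$, equal to $\gamma_-$ outside the specks and to $\gamma_+$ on their *cores*, the concentric cubes of half the side. Then
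$$\int|\gamma(x+u)-\gamma(x)|^pdx\le Cqv\min(1,\|u\|v^{-1/d})^p\le Cqv^{1-\sigma}\|u\|^{\eta p}.$$
The law thus belongs to $\mathcal P^u$ if $c_2$ is small enough.

The points of $E$ which lie in a selected tile but outside its speck form a set of measure at least $qh'^d/4$. Let $x$ be such a point. The ball $B(x,h)$ contains the tile of $x$ and meets a bounded number of tiles. Consequently, an index counted by $N(x)$ falls in the core of the tile of $x$ with probability at least
$$\frac{2^{-d}v\,\omega_x^{-a_-}}{Cv\,\omega_x^{-a_-}+(2h)^d\omega_x^{-a_+}}\ge c .$$
Such an index has $g(X_i)=\gamma_+$ and, by $(K)$, a weight $w_i\ge c/N(x)$. Hence $\mathbb E\vartheta(x)\ge c$. By (5),
$$\mathcal R(\hat\gamma_n)\ge cqh^d\ge c\min(1,h^dv^{\sigma-1}),$$
which is the stated bound. ∎

**Proof of Theorem 1.** (i) Let $\widetilde W$ be the union of the windows touching $W$, including $W$, and put $\zeta_W:=\omega^\Delta|A\cap\widetilde W|/h^d$. Let $x$ belong to a window $W$ which is regular in the sense of Lemma 1(iii). Then $\bar F(\omega|\cdot)$ is within a factor $e^2$ of $s_m$ on $\widetilde W\setminus A$, and it is at most $C\omega^\Delta s_m$ everywhere.

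Suppose that $\zeta_W\le\delta^d/2$. The number of exceedances in $B(x,\delta h)\setminus A$ is then binomial with mean at least $c\nu_m$. With probability at least $1-C/\nu_m$, the denominator of (1) is thus at least $c\nu_m$, and all weights are at most $C/\nu_m$. Lemma 2(ii) yields
$$\mathbb E|\hat\gamma_n(x)-\gamma(x)|\le C\big\{\nu_m^{-1/2}+\Omega(x)+(1\wedge\zeta_W)\big\}.$$
This inequality is trivial if $\zeta_W>\delta^d/2$.

The first two terms integrate to at most $C\varepsilon_n(h,\omega)$, and the irregular windows contribute at most $C\ell^ph^{\eta p}$. For the third term,
$$\sum_Wh^d(1\wedge\zeta_W)\le3^d\Big\{\omega^\Delta|A_0|+\sum_{Q\text{ flagged}}\min(h^d,\omega^\Delta|Q|)\Big\}.$$
Put $t:=\sigma\wedge1$, and note that $\min(h^d,\omega^\Delta v)\le h^{dt}(\omega^\Delta v)^{1-t}$. By Lemma 1(ii), the flagged cubes of a given volume $v\le h^d$ contribute at most $C\ell^{2p}h^{\eta p}\omega^{\Delta(1-t)}$. There are at most $C\ell$ such volumes. The term $\omega^\Delta|A_0|$ obeys the same bound, because $1/n\le h^d\omega^{-\Delta}$. This proves (i).

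(ii) Let $D:=D_0\vee D_2$ and $r:=n^{-1/D}$. Choose an admissible pair with $\omega\asymp r^{-1/\beta}$ and $h^d\asymp r^{D-2-a_+/\beta}$. Since $D\ge D_0$, we have $\varepsilon_n(h,\omega)\le Cr$ and $h^{\eta p}\le Cr$. Since $D\ge D_2$, we have $h^{\eta p}\omega^{\Delta(1-\sigma)}\le Cr$. The upper bound follows from (i).

For the lower bound, the first part of Theorem 3, proved independently below, allows us to assume that $D_2>D_0$. This forces $\sigma<1$. Fix a tuning and now let $r:=\mathcal R(\hat\gamma_n)$, which may be assumed smaller than any given constant.

Apply (5) to the law with $\gamma\equiv\gamma_-$ and $\alpha(y|x)=(M\wedge\Delta)y^{-\beta}$. Here $g-\gamma_-\ge c\,\omega_x^{-\beta}$, so $\int_S\omega_x^{-\beta}dx\le C_2r$ for some constant $C_2$. With $\omega_0:=(2C_2r)^{-1/\beta}$, the set $\{\omega_x\ge\omega_0\}$ therefore has measure at least $1/2$.

Next apply (5) and Jensen's inequality to the law with $\gamma\equiv\gamma_-$ and $\alpha\equiv0$. This gives $nh^d\omega_0^{-a_+}\ge cr^{-2}$.

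Finally, Proposition 2 gives $h^{d\sigma}\omega_0^{\Delta(1-\sigma)}\le Cr$. Eliminating $h$, we obtain
$$n\ge c\,r^{-2-1/\sigma}\,\omega_0^{\,a_-+\Delta/\sigma}\ge c\,r^{-D_2},$$
which completes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 2(ii) on the event $\mathcal G$ of Proposition 1, with $w_i=1/|I_m|$ for $i\in I_m$, and treat clean and dirty indices separately. For $x\in W$ this gives
$$\mathbb E|\tilde\gamma_n(x)-\gamma(x)|\le C\big\{\nu_m^{-1/2}+\Omega(x)+\ell^2\chi_W\big\}.$$
By Lemma 1(ii),
$$\sum_W|W|\chi_W\le CJ\ell^{2p}\Big\{n^{-\sigma}\omega^\Delta+\sum_vv^\sigma\big(1+\omega^\Delta(nv)^{-\Delta/a_+}\big)\Big\},$$
where $v$ runs over at most $C\ell$ values in $[1/n,h^d]$. The function $v\mapsto v^\sigma\omega^\Delta(nv)^{-\Delta/a_+}$ is monotone. It equals $n^{-\sigma}\omega^\Delta$ at $1/n$, and by admissibility it is at most $h^{\eta p}$ at $h^d$. This proves the first assertion.

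For the others, put $r:=n^{-1/(D_0\vee D_1)}$ and choose $h^\eta\asymp r$ and $\omega^{-\beta}\asymp r$. Then $\varepsilon_n(h,\omega)\le Cr$, $h^{\eta p}\asymp r^p$ and
$$n^{-\sigma}\omega^\Delta\asymp r\,(nr^{D_1})^{-\sigma}\le r .$$
If $p>1$ and $D_1<D_0$, the last two quantities are smaller than $r$ by a power of $n$. ∎

**Proof of Theorem 3.** Both bounds follow Assouad's scheme (see Tsybakov [15, Chapter 2]). Given a dyadic $h$, define $\phi(x):=\psi(2(x-x_W)/h)$ on the window $W$ with centre $x_W$, where $\psi$ is the function of Lemma 4. Let $\xi_W\in\{0,1\}$ be independent fair bits, and let $\xi(x):=\xi_W$ on $W$.

For parameters $r$ and $V$ to be chosen, the hazard rate of $Z$ given $X=x$ will be
$$1/\gamma(x):=a_+-r\,\xi(x)\phi(x)\qquad\text{at all levels }u\ge V.\tag{6}$$
The function $\xi\phi$ is bounded by $1$ and is $C/h$-Lipschitz, so
$$[r\xi\phi]+[\gamma]\le Crh^{-\eta}.\tag{7}$$
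Changing $\xi_W$ moves $\gamma$ by at least $crh^d$ in $L^1(W)$. The Bayes risk is therefore at least $cr$ as soon as the following holds: for every $W$, and for all values of the parameters of the other windows, the laws of the sample given $\xi_W=0$ and given $\xi_W=1$ are at total variation distance at most $1/2$.

*The first bound.* Take $h^\eta\asymp n^{-1/D_0}$, $e^{-\beta V}=n^{-1/D_0}$ and $r=c_0n^{-1/D_0}$. Let the hazard rate be $a_+$ below $V$, so that $\alpha(e^u|x)=-r\xi(x)\phi(x)\mathbb 1_{\{u<V\}}$. By (7), these laws belong to $\mathcal P^u$ if $c_0$ is small.

The bit $\xi_W$ only affects the exponential excesses over $V$ in $W$. The Kullback–Leibler divergence between the two laws of the sample is thus at most $Cr^2nh^de^{-a_+V}\le Cc_0^2$. For small $c_0$, Pinsker's inequality concludes.

*The second bound: construction.* As $D_1>D_0>d/\eta$, we have $\kappa>1$, and hence $D_3>D_0$. Put $r:=n^{-1/(D_1\wedge D_3)}\ell^{-C_0}$ with $C_0$ a large constant, and $\Delta':=\Delta(1-1/\ell)$. Define $h$, $U$, $\tau$ and $V$ by
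$$h^\eta\asymp r\ell,\qquad e^{-\beta U}=r\ell,\qquad\tau:=\frac r{\Delta'}e^{-\Delta'U},\qquad e^{-\beta V}=\ell\,(\ell^5\tau)^{1/p}.$$
Then $\tau\asymp r^{p\kappa}\ell^{\Delta/\beta}$, $U<V\le C\ell$ and $h\ge n^{-1/d}$. Moreover, with exponents $O(1)$ that do not depend on $C_0$,
$$\ell^{2p+5}\tau n^\sigma=(nr^{D_1})^\sigma\ell^{O(1)},\qquad nr^2h^de^{-a_+V}=nr^{D_3}\ell^{O(1)}.\tag{8}$$
We fix $C_0$ so large that both quantities tend to $0$.

Let $R(0):=0$ and $R'(u):=r\min(1,e^{\Delta'(u-U)})$. Then $R'\le\Delta'(\tau+R)$ everywhere, and $R\le rV=o(\ell^{-4})$ on $[0,V]$.

Let $\pi_0,\pi_1$ be the measures of Lemma 3 with $T=1/\tau$. Given the bits, draw independent variables $t_{W,z}\sim\pi_{\xi_W}$, $z\in\mathbb Z^d$, and put
$$t(x):=\sum_zt_{W,z}\,\psi(n^{1/d}x-z)\in[0,1/\tau],\qquad x\in W.$$
We complete (6) by setting
$$\bar F(e^u|x):=e^{-a_+u}\big\{1+t(x)\big(e^{\phi(x)R(u)}-1\big)\big\},\qquad0\le u\le V.\tag{9}$$
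Below $V$ the hazard rate is $a_+-q$, where
$$0\le q:=\frac{t\phi R'e^{\phi R}}{1+t(e^{\phi R}-1)}\le e^R\frac{t\phi R'}{1+t\phi R}\le e^R\frac{R'}{\tau+R}\le\Delta .$$
Thus (6) and (9) define a law satisfying $(SP)$ and $(A_1)$, with $\alpha(e^u|\cdot)=(q-r\xi\phi)\mathbb 1_{\{u<V\}}$.

*Membership in $\mathcal P$.* Let $E:=\{x:t(x)\ne\xi(x)\}$. At most $2^d$ terms contribute to $t(x)$, so $\mathbb E|E|\le2^dJ^2\tau$. With probability tending to one we thus have $|E|\le\ell^5\tau$. We check $(A_3)$ and $(A_2)$ on this event.

Outside $E$ one has $q=\xi\phi R'$. Therefore
$$\bar\alpha(e^u|x)\le r\,\mathbb 1_{\{u<U\}}+C\,\mathbb 1_E(x)\mathbb 1_{\{u<V\}}.$$
The $L^p$ norm of the right side is at most $Ce^{-\beta u}/\ell$, which gives $(A_3)$.

By (7), the functions $\gamma$ and $\xi\phi\,(R'(u)-r)$ have seminorms at most $C/\ell$. It remains to treat $q-\xi\phi R'$ at a fixed level $u<V$. Differentiating the formula for $q$, and using $q\le\Delta$, $t\le1/\tau$ and $R,R'\le1$, gives
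$$(t+1)\,|\partial_tq|+(\phi+\tau)\,|\partial_\phi q|\le C.$$
On the other hand, Lemma 4 shows that inside each window
$$\|\nabla t\|\le C\ell^2n^{1/d}(t+1),\qquad\|\nabla\phi\|\le C\ell^2n^{1/d}(\phi+\tau).$$
Since $q$ vanishes on the boundaries of the windows, $q-\xi\phi R'$ is $C\ell^2n^{1/d}$-Lipschitz on $S$. It is also bounded, and it vanishes outside $E$. Hence
$$[q-\xi\phi R']^p\le C|E|\,(\ell^2n^{1/d})^{\eta p}\le C\ell^{2p+5}\tau n^\sigma ,$$
which tends to $0$ by (8). This gives $(A_2)$.

*Comparison of the two hypotheses.* Fix $W$ and the parameters of the other windows. Consider first the censored sample $(X_i,Z_i\wedge V)_{i\le n}$. By (9), its likelihood is a product of affine functions of the $t(X_i)$, and it does not otherwise involve $\xi_W$. It is therefore a polynomial in the variables $t_{W,z}$, whose degree in $t_{W,z}$ is at most the number of $X_i$ in the support of $\psi(n^{1/d}\cdot-z)$.

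These numbers are binomial with mean at most $2^d$. They are all at most $J$ outside an event of probability at most $Cne^{-J}$. When they are, the likelihood has the same integral under $\pi_0$ as under $\pi_1$. The two laws of the censored sample are thus at total variation distance $o(1)$.

Given the censored sample, the excesses over $V$ are independent exponential variables with rates (6), whatever the $t_{W,z}$. When $\xi_W=0$ we have $\mathbb E\,t(x)\le J^2$ on $W$, so the expected number of these excesses in $W$ is at most $2nh^de^{-a_+V}$. The expected conditional Kullback–Leibler divergence is then at most $Cnr^2h^de^{-a_+V}$, which tends to $0$ by (8). The total variation distance between the two laws of the whole sample tends to $0$, and the Bayes risk is at least $cr$.

Finally, projecting the estimator on $[1/a_+,1/(a_+-r)]$ does not increase its loss under these laws, and makes that loss at most $Cr$. The laws outside $\mathcal P$ then contribute $o(r)$ to the Bayes risk. Hence $\mathcal R(\check\gamma_n)\ge cr$. ∎

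**Proof of Corollary 1.** One has $D_1\le D_0$ if and only if $p\ge p_1$, and $D_2\le D_0$ if and only if $p\ge p_2$. Moreover $D_2>D_1$. The three assertions follow from Theorems 1 to 3.

Put $s:=a_+/\beta$. The inequality $D_1\le D_3$ reads $\kappa(d/\eta-s)\le2+d/\eta$, which is obvious if $d/\eta\le s$. Otherwise, since $\kappa\le1+s$, it holds as soon as $d/\eta\le1+s+2/s$. The last quantity is at least $1+2\sqrt2$. ∎

**Proof of Theorem 4.** We combine moment matching with the usual two-point argument for Huber's contamination model (see Chen *et al.* [2]). Fix $b\in(a_-,a_+-\beta)$ and an integer $k_0\ge1$; constants may depend on both.

Tile $S$ by dyadic cells of volume $v\asymp n^{-1-2/k_0}$. The probability that some cell holds more than $k_0$ of the $X_i$ is at most $n(nv)^{k_0}\to0$. Put $\epsilon:=v^\sigma/\ell$, define $U$ by $e^{-(a_+-b)U}=\epsilon$, and let $r:=c_0e^{-\beta U}$ with $c_0\le1/2$ small. For $j\in\{0,1\}$ set
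$$G_j(u):=e^{-a_+u+jr(u-U)_+},\qquad H_1(u):=e^{-bu},\qquad H_0:=H_1+\frac{1-\epsilon}{\epsilon}(G_1-G_0),$$
and $G_{j,\theta}:=(1-\theta)G_j+\theta H_j$. By construction $G_{0,\epsilon}=G_{1,\epsilon}$.

For $s\ge0$ we have
$$\epsilon^{-1}e^{b(U+s)}(G_1-G_0)(U+s)=e^{-(a_+-b)s}(e^{rs}-1),$$
and the derivative of this function is at most $Cre^{-\beta s}$ in absolute value. For $\theta\in[1-c_0,1]$ it follows that $G_{j,\theta}(u)=\theta e^{-bu}(1+\varrho(u))$, where $\varrho\ge0$ and $|\varrho'(u)|\le Cc_0e^{-\beta u}$, with $C$ independent of $c_0$. If $c_0$ is small, $G_{j,\theta}$ is therefore a survival function for $Z$, with tail-index $1/b$, which satisfies $(A_1)$ and $\bar\alpha(y)\le My^{-\beta}$. The same holds for $G_j$, with tail-index $1/(a_+-jr)$.

Lagrange interpolation at $k_0+1$ fixed nodes of $[1-c_0,1]$ gives positive measures $\mu^\pm$ on that interval, of mass $O(\epsilon)$, such that
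$$P(\epsilon)-P(0)=\int P\,d(\mu^+-\mu^-)$$
for all polynomials $P$ of degree at most $k_0$. Under hypothesis $j$, assign a conditional law to each cell independently. It is drawn from the normalised sum of three measures: a unit mass at $G_j$, the image of $\mu^+$ by $\theta\mapsto G_{j,\theta}$, and the image of $\mu^-$ by $\theta\mapsto G_{1-j,\theta}$.

For a cell holding at most $k_0$ observations, the likelihood $P_j(\theta)$ under $G_{j,\theta}$ is a polynomial of degree at most $k_0$. Up to a common normalisation, the mixed likelihood of the cell is
$$P_j(0)+\int P_j\,d\mu^++\int P_{1-j}\,d\mu^-=P_j(\epsilon)+\int(P_0+P_1)\,d\mu^- ,$$
which does not depend on $j$. The two laws of the sample are thus at total variation distance $o(1)$.

With probability at least $7/8$, the cells whose law is not $G_j$ have total volume $O(\epsilon)$. On this event, since $\eta p\le1$, each of the functions $\varphi=\gamma$ and $\varphi=\alpha(y|\cdot)$ satisfies
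$$\int|\varphi(x+u)-\varphi(x)|^pdx\le C\epsilon\min(1,\|u\|v^{-1/d})\le C\ell^{-1}\|u\|^{\eta p}.$$
The law then belongs to $\mathcal P^u$, and $\gamma$ is within $O(\epsilon)=o(r)$ of the constant $1/(a_+-jr)$ in $L^1$.

Suppose that an estimator had maximal risk below a small enough multiple of $r$. Choosing the nearer of the two constants would give a test with both error probabilities at most $1/4$, which is impossible. Since $r\asymp\epsilon^{\beta/(a_+-b)}$, it remains to take $b$ close to $a_-$ and $k_0$ large. ∎

## Appendix: Auxiliary results and proofs

The first lemma replaces the uniform control of the oscillation of $\log\bar F$ used in [9]. For a window $W$ and $0\le k\le m$, let
$$s_k=s_k(W):=\exp\Big(\frac1{|W|}\int_W\log\bar F(e^k|x)\,dx\Big).$$

**Lemma 1.** *Let the law belong to $\mathcal P$ and let $(h,\omega)$ be admissible. There are a set $A_0$ and a family of flagged dyadic cubes, with volumes in $[1/n,h^d]$, whose union $A$ has the following properties.*

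*(i) One has $\underline c\le s_0\le1$, and $e^{-a_+(k-l)}\le s_k/s_l\le e^{-a_-(k-l)}$ for $l\le k$. Moreover $\bar F(e^k|x)\le\underline c^{-1}e^{\Delta k}s_k$ for all $x\in S$, and $e^{-1}s_k\le\bar F(e^k|x)\le es_k$ for $x\in W\setminus A$.*

*(ii) $|A_0|\le C\ell^{2p}n^{-\sigma}$, and the flagged cubes of volume $v$ have total volume at most $C\ell^{2p}v^\sigma$.*

*(iii) Call $W$ regular if $|\log(s_m(W)/s_m(W'))|\le1$ for every window $W'$ touching $W$. The irregular windows have total volume at most $C\ell^ph^{\eta p}$.*

**Proof of Lemma 1.** Consider $\Phi(x):=(\log\bar F(e^k|x))_{0\le k\le m}$, with the maximum norm on $\mathbb R^{m+1}$. By Minkowski's inequality and $(A_2)$,
$$[\Phi]\le[\log c_L]+\int_0^m\big([1/\gamma]+[\alpha(e^u|\cdot)]\big)\,du\le C\ell .$$
Let $\Phi_j$ be obtained by averaging $\Phi$ over the dyadic cubes of side $2^{-j}$. Jensen's inequality gives
$$\int_S|\Phi_{j+1}-\Phi_j|^p\le\int_S|\Phi-\Phi_j|^p\le2^{jd}\int_{\|v\|\le2^{-j}}[\Phi]^p\|v\|^{\eta p}dv\le C\ell^p2^{-j\eta p}.\tag{10}$$

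Let $j_1:=\lfloor d^{-1}\log_2n\rfloor\ge j_0$. Flag a cube of side $2^{-j}$, $j_0<j\le j_1$, when $|\Phi_j-\Phi_{j-1}|>1/(j_1+1)$ on it, and put $A_0:=\{|\Phi-\Phi_{j_1}|>1/(j_1+1)\}$. Then (ii) follows from (10) and Markov's inequality.

Outside $A$, a telescoping sum gives $|\Phi-\Phi_{j_0}|\le1$. This is the last assertion of (i), and the others follow from $(SP)$ and $(A_1)$.

Finally, integrating over $\|v\|\le2h$ as in (10) shows that the sum of $h^d|\log(s_m(W)/s_m(W'))|^p$ over all touching pairs is at most $C\ell^ph^{\eta p}$. This proves (iii). ∎

The second lemma concerns weighted means of log-excesses. For $\omega\ge1$ put
$$g(z):=\mathbb E\big(\log(Y/\omega)\mid X=z,\ Y>\omega\big),\qquad\Omega(x):=h^{-d}\int_{S\cap B(x,h)}|g(z)-\gamma(x)|\,dz .$$
Let $\mathcal F$ be generated by the $X_i$, the indicators $\mathbb 1_{\{Y_i>\omega\}}$, and possibly the corresponding indicators for lower thresholds.

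**Lemma 2.** *Let the law belong to $\mathcal P$. Let $w_i\ge0$ be $\mathcal F$-measurable weights which vanish unless $Y_i>\omega$, and put $H:=\sum_iw_i\log(Y_i/\omega)$.*

*(i) One has $\gamma_-\le g\le\gamma_+$ and $\int_S\Omega\le C(h^\eta+\omega^{-\beta})$.*

*(ii) On the event $\{\sum_iw_i=1\}$,*
$$\mathbb E\big(|H-\gamma(x)|\mid\mathcal F\big)\le C(\max_iw_i)^{1/2}+\sum_iw_i|g(X_i)-\gamma(x)|.$$

*(iii) On the same event, if at most $N$ weights are nonzero,*
$$\mathbb P\Big(H\ge\sum_iw_ig(X_i)+cN^{-1/2}\ \Big|\ \mathcal F\Big)\ge c.$$

**Proof of Lemma 2.** By $(A_1)$, the ratio $\bar F(\omega e^t|z)/\bar F(\omega|z)$ lies between $e^{-a_+t}$ and $e^{-a_-t}$. By the mean value theorem, it differs from $e^{-t/\gamma(z)}$ by at most $t\,\bar\alpha(\omega|z)e^{-a_-t}$. Integration over $t\ge0$ gives $\gamma_-\le g\le\gamma_+$ and $|g-\gamma|\le\bar\alpha(\omega|\cdot)/a_-^2$. Then (i) follows from $(A_2)$, $(A_3)$ and Hölder's inequality.

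Given $\mathcal F$, the log-excesses are independent with means $g(X_i)$. Their fourth moments are bounded. Their variances are bounded below, because their densities are at most $a_+$. Put $H':=H-\sum_iw_ig(X_i)$ and $s^2:=\sum_iw_i^2$. Conditionally on $\mathcal F$,
$$\mathbb EH'=0,\qquad cs^2\le\mathbb EH'^2\le Cs^2,\qquad\mathbb EH'^4\le Cs^4 .$$
Since $s^2\le\max_iw_i$, this proves (ii). By Hölder's inequality, $\mathbb EH'_+=\frac12\mathbb E|H'|\ge cs$. The Paley–Zygmund inequality applied to $H'_+$, together with $s^2\ge1/N$, proves (iii). ∎

The third lemma is an instance of the duality between moment matching and polynomial approximation used in [12].

**Lemma 3.** *For every $T\ge1$ there are probability measures $\pi_0,\pi_1$ on $[0,T]$, with the same moments up to order $J$, such that $\pi_j(\{j\})\ge1-J^2/T$ for $j=0,1$.*

**Proof of Lemma 3.** A. A. Markov's inequality states that a polynomial $P$ of degree at most $J$ satisfies $\sup_{[0,T]}|P'|\le(2J^2/T)\sup_{[0,T]}|P|$. The linear form $P\mapsto P(1)-P(0)$ thus has norm at most $2J^2/T$ on these polynomials.

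By the Hahn–Banach and Riesz theorems, this form is represented by a signed measure $\mu^+-\mu^-$ on $[0,T]$ of total mass at most $2J^2/T$. Taking $P\equiv1$ shows that $\mu^+$ and $\mu^-$ have the same mass $w\le J^2/T$. The measures
$$\pi_0:=\frac{\delta_0+\mu^+}{1+w},\qquad\pi_1:=\frac{\delta_1+\mu^-}{1+w}$$
have the required properties. ∎

The last lemma provides a partition of unity with a moderate logarithmic derivative.

**Lemma 4.** *There is a smooth function $\psi:\mathbb R^d\to[0,1]$, positive exactly on $(-1,1)^d$, such that $\sum_{z\in\mathbb Z^d}\psi(\cdot-z)=1$ and*
$$\|\nabla\psi\|\le C(1+\log^2\tau)(\psi+\tau)\qquad\text{for all }\tau\in(0,1).$$

**Proof of Lemma 4.** Let $\psi_0(s):=e^{-1/(1-s^2)}\mathbb 1_{\{|s|<1\}}$ and $\psi_1:=\psi_0/\sum_{k\in\mathbb Z}\psi_0(\cdot-k)$, and let $\psi$ be the product of the $\psi_1$ over the $d$ coordinates. One has $|\psi_0'|\le2\psi_0\log^2\psi_0$, and the denominator of $\psi_1$ is smooth, positive and periodic. Hence $\|\nabla\psi\|\le C\psi(1+\log^2\psi)$.

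This gives the result where $\psi\ge\tau$. It also gives it where $\psi<\tau$, because $s\mapsto s(1+\log^2s)$ is nondecreasing. ∎
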